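# The Cost of Matrix-Free Newton Methods for Ill-Conditioned Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

## Contents

0. Introduction
1. Theoretical Background
   - 1.1 Problem class and complexity bounds
   - 1.2 Damped inexact Newton method
2. Derivation of the Lower Bounds
   - 2.1 Random coordinates
   - 2.2 Jacobian-vector products
   - 2.3 Transposed products

References

### Abstract

A symmetric positive definite linear system with condition number $\kappa$ can be solved to fixed accuracy with $O(\sqrt\kappa)$ matrix-vector products. This paper treats nonlinear systems whose Jacobian at the solution is such a matrix. The Jacobian satisfies an affine invariant Lipschitz condition, and the initial error times the Lipschitz constant is at most $h\in(0,1)$. In the worst case over all dimensions, halving this error bound takes $\kappa^{\alpha(h)}$ function values and Jacobian-vector products, up to logarithmic factors, where
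$$\alpha(h)=\frac{\pi}{2(\pi-\arcsin h)}\in\left(\tfrac12,1\right).$$
The lower bound holds for all methods using this information, including randomized ones, and already for quadratic systems. A damped inexact Newton method that is given $h$ and spectral bounds attains the exponent. If transposed products are also admitted, the exponent is still at least $\frac12+ch^2$ with an absolute constant $c>0$.

## 0. Introduction

In very large nonlinear systems $F(x)=0$, the Jacobian is often accessible only through its action on vectors. Each Newton correction must then be computed by an inner iteration. The accuracy needed in that iteration was analyzed by DEMBO/EISENSTAT/STEIHAUG [4] in terms of residuals, and by YPMA [12] in affine invariant terms. With ill-conditioned discretized partial differential equations in mind, DEUFLHARD [6] matched the relative error of the correction to the nonlinearity and added a damping strategy. His rule asks for few correct digits at first and for more as the solution is approached.

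These results prescribe accuracies. They leave two questions about the *work* open:

- a) Affine invariant assumptions can make the number of outer steps independent of the conditioning. Is the total work then comparable to that for the linearization at the solution $x^*$?
- b) Could a different use of the same information, such as secant updates, Krylov subspace recycling or random probing, be substantially cheaper?

This paper answers both questions in the negative, in the worst case, when $F'(x^*)$ is symmetric positive definite with condition number $\kappa$. Let $\omega_*$ be the affine invariant Lipschitz constant of [6, (1.16c)], and let $\omega_*\|x^0-x^*\|\le h<1$. The optimal work at fixed accuracy is $\kappa^{\alpha(h)+o(1)}$. Thus the quality of the initial guess enters the *exponent* of the condition number. The exponent tends to $\frac12$ as $h\to0$, equals $\frac35$ at $h=\frac12$, and tends to $1$ as $h\to1$. A damped inexact Newton method with a matching rule of the type proposed in [6] attains it.

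For positive definite linear systems, the optimality of $\sqrt\kappa$ goes back to NEMIROVSKY/YUDIN [7]. DEREZIŃSKI/EPPERLY/MEYER [5] proved it for randomized methods, with the correct dependence on the accuracy. For general matrices they obtained a bound of order $\kappa$ with transposed products, and of the order of the dimension without them. In the present class every linear problem is positive definite, so linear examples yield only the exponent $\frac12$. The influence of a corner of the spectrum on polynomial iterations is classical; compare SZEGŐ [9], NEVANLINNA [8] and BECKERMANN/GOREINOV/TYRTYSHNIKOV [2]. What has to be shown here is that a nonlinearity of size $h$ can present the full half-angle $\arcsin h$ to every method, although the method may evaluate $F$ anywhere and knows that $F'(x^*)$ is symmetric.

The reduction of adaptive queries to random starting vectors is adapted from CHEWI et al. [3] and [5]. ZHANG et al. [13] have used high multiplicities, dual polynomial vectors and locally constant cut-offs for lower bounds in nonconvex optimization. A cut-off is also used in Section 2.3, at the price of a constant factor in $h$. For the sharp exponent no such factor can be lost, and Section 2.2 uses a small random quadratic term instead.

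Section 1 states the results and analyzes the Newton method. Section 2 constructs the hard problems.

## 1. Theoretical Background

### 1.1 Problem class and complexity bounds

All norms are Euclidean. By translation and scaling one may take $x^0=0$ and $\omega_*=1$. Let $\mathcal P(\kappa,h)$ consist of all $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, together with a zero $x^*$ such that
$$
\begin{aligned}
\text{a)}\quad&A:=F'(x^*)\text{ is symmetric with spectrum in }[1,\kappa],\\
\text{b)}\quad&\|A^{-1}(F'(x)-F'(y))\|\le\|x-y\|\quad\text{for all }x,y,\\
\text{c)}\quad&\|x^0-x^*\|\le h .
\end{aligned}\tag{1.1}
$$
By b), any other zero has distance at least $2$ from $x^*$. For $h<1$, therefore, $x^*$ is the zero nearest to $x^0$.

A *call* submits vectors $x,v$ and receives $F(x)$ and $F'(x)v$. A *method* chooses its calls and its output as arbitrary measurable functions of the earlier answers and of a random seed. It knows $n,\kappa,h$ and the tolerance $\varepsilon$.

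Let $\mathcal N(\kappa,h,\varepsilon)$ be the least $m$ with the following property: in every dimension, some method with at most $m$ calls returns, for each problem in $\mathcal P(\kappa,h)$, a point within $\varepsilon$ of $x^*$ with probability at least $\frac12$. Define $\mathcal N^T$ in the same way when each call also returns $F'(x)^Tv$.

**Theorem 1** *Let $0<h<1$ and $\alpha(h)=\pi/(2\pi-2\arcsin h)$. There are $c,C,\kappa_0>0$, depending only on $h$, such that for $\kappa\ge\kappa_0$ and $0<\varepsilon\le h(1-2/\log\kappa)$,*
$$
c\,\frac{\kappa^{\alpha(h)}}{\log^2\kappa}\ \le\ \mathcal N(\kappa,h,\varepsilon)\ \le\ C\left(\kappa^{\alpha(h)}\log^4\kappa+\sqrt\kappa\,\log\frac1\varepsilon\right).\tag{1.2}
$$
*The lower bound holds even if $F$ is known to be a polynomial map of degree two. The upper bound is achieved by a deterministic damped inexact Newton method.*

The last term in (1.2) is the familiar cost of the linear case. The lower bound applies to nearly any improvement of the initial error bound.

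**Theorem 2** *There are absolute constants $c,\kappa_0>0$ such that for $0<h<1$ and $\kappa\ge\kappa_0$,*
$$
\mathcal N^T(\kappa,h,h/2)\ \ge\ c\,\kappa^{1/2+(h/400)^2}.\tag{1.3}
$$

The exponent in (1.3) is not claimed to be sharp. It shows that transposed products do not restore the square root for any $h>0$.

### 1.2 Damped inexact Newton method

Let $\Delta x^k=-F'(x^k)^{-1}F(x^k)$ and $t_k=h^{2^k}$. Consider the iteration
$$
\begin{aligned}
\text{a)}\quad&x^{k+1}=x^k+\lambda_ks^k,&&\lambda_k=1-t_k^2,\\
\text{b)}\quad&\|s^k-\Delta x^k\|\le\delta_k\|\Delta x^k\|,&&\delta_k=\tfrac14\lambda_kt_k .
\end{aligned}\tag{1.4}
$$
Condition b) has the form of the matching rule $\delta_k\le\rho\lambda_kh_k$ of [6, (1.28)], with the a priori bound $t_k$ in place of the Kantorovich quantity. Without damping, convergence can be guaranteed only for $h<\frac23$; see TRAUB/WOŹNIAKOWSKI [11].

**Lemma 3** *Under (1.1) with $h<1$, the iteration (1.4) is well defined and $\|x^k-x^*\|\le t_k$.*

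**Proof.** Drop the index $k$ and assume that $e=x-x^*$ satisfies $\|e\|\le t$. The matrix function $T(\sigma)=A^{-1}F'(x^*+\sigma e)-I$ vanishes at $0$ and has Lipschitz constant $t$. In particular $F'(x)$ is invertible. The Newton equation reads
$$(I+T(1))\Delta x=-e-\int_0^1T(\sigma)e\,d\sigma .$$
Integration by parts gives
$$e+\Delta x=-\int_0^1T'(\sigma)\big[(1-\sigma)(e+\Delta x)+\sigma\Delta x\big]\,d\sigma ,$$
so that $\|e+\Delta x\|\le\frac t{2-t}\|\Delta x\|$. Since $(2-t)(1+t)^2\le4$, the choice of $\delta$ implies $\frac t{2-t}+\delta\le t(1-\delta)$. Hence
$$\|e+s\|\le t(1-\delta)\|\Delta x\|\le t\|s\|.$$
With $1-\lambda=t^2$ one concludes that
$$\|e+\lambda s\|^2=(1-\lambda)\|e\|^2+\lambda\|e+s\|^2-\lambda(1-\lambda)\|s\|^2\le t^4 .\qquad\blacksquare$$

The inner iteration is governed by the set
$$Z(t,\kappa)=\{\mu(1+w):\ 1\le\mu\le\kappa,\ w\in\mathbb C,\ |w|\le t\}.\tag{1.5}$$
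The following theorem of BECKERMANN [1] is used. If a compact convex set with nonempty interior contains the numerical range of a matrix $X$, then the Faber polynomials $\Phi_m$ of that set satisfy $\|\Phi_m(X)\|\le2$. Here $\Phi_m$ is the polynomial part of $\Phi^m$, where $\Phi$ maps the exterior of the set conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$.

**Lemma 4** *Let $0<\eta\le\frac12$, $0<t<1-\eta$ and $0<\delta<1$. Assume that*
$$\vartheta:=\arcsin\frac t{1-\eta}+\arcsin\frac{t\eta}{1-\eta}\le\frac\pi2,$$
*and put $\beta=\pi/(2\pi-2\vartheta)$. There is a real polynomial $p$ with $p(0)=1$, of degree*
$$m=\left\lceil\tfrac12(\kappa/\eta^2)^\beta\log(5\sqrt\kappa/\delta)\right\rceil,$$
*such that $\|p(A(I+T))\|\le\delta$ whenever $A$ satisfies (1.1a) and $\|T\|\le t$.*

**Proof.** The matrix $X=A^{1/2}(I+T)A^{1/2}$ has its numerical range in $Z(t,\kappa)$. For $z$ in this set,
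$$|\arg(z-\eta)|\le\arcsin\frac t{1-\eta},\qquad|\arg(\kappa/\eta-z)|\le\arcsin\frac{t\eta}{1-\eta}.$$
Thus $Z(t,\kappa)$ lies in the convex lens $\big|\arg\frac{z-\eta}{\kappa/\eta-z}\big|\le\vartheta$. Up to sign, the exterior map of this lens is
$$\Phi=\frac{1+\zeta}{1-\zeta},\qquad\zeta=\left(\frac{z-\eta}{z-\kappa/\eta}\right)^\beta .$$
Therefore $|\Phi(0)|\ge\exp(2(\eta^2/\kappa)^\beta)$, and $|\Phi(0)|^m\ge5\sqrt\kappa/\delta$.

On the lens one has $|\Phi_m|\le2$. The maximum principle gives $|\Phi_m-\Phi^m|\le3$ outside it, so $|\Phi_m(0)|\ge2\sqrt\kappa/\delta$. The polynomial $p=\Phi_m/\Phi_m(0)$ is real by symmetry, and
$$\|p(A(I+T))\|=\|A^{1/2}p(X)A^{-1/2}\|\le\delta.\qquad\blacksquare$$

**Proof of the upper bound in Theorem 1.** At step $k$ one has $B:=F'(x^k)=A(I+T)$ with $\|T\|\le t_k$. Take $p(z)=1-zq(z)$ from Lemma 4 with $t\ge t_k$ and $\delta=\delta_k$. The correction $s^k=-q(B)F(x^k)$ costs $m$ calls. It satisfies (1.4b), because $s^k-\Delta x^k=-p(B)\Delta x^k$. Stop when $t_k\le\varepsilon$.

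There are $O(\log\log\kappa)$ steps with $t_k>1/\kappa$. For these choose $t=h$ and $\eta=1/\log\kappa$. Then $\beta=\alpha(h)+O(\eta)\le1$, and each step costs $O(\kappa^{\alpha(h)}\log^3\kappa)$.

For the remaining steps choose $t=1/\kappa$ and $\eta=\frac12$. Then $\beta=\frac12+O(1/\kappa)$, and step $k$ costs $O(\sqrt\kappa\log(1/t_k))$. The numbers $\log(1/t_k)$ with $t_k>\varepsilon$ sum to at most $2\log(1/\varepsilon)$. $\blacksquare$

**Remark.** In [6] the number of inner iterations is expected to start small and to grow near the solution. For fixed $\varepsilon$ and large $\kappa$, the worst case in $\mathcal P(\kappa,h)$ is the reverse. The first step of (1.4) reduces the error bound to $h^2$, so it costs at least $\kappa^{\alpha(h)-o(1)}$ calls with any inner solver. All later steps together cost at most $\kappa^{\alpha(h^2)+o(1)}$. The effect needs nonsymmetry away from $x^*$. If $F'(x^k)$ is symmetric, it lies between $(1-h)A$ and $(1+h)A$, and Chebyshev iteration gives the exponent $\frac12$.

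## 2. Derivation of the Lower Bounds

### 2.1 Random coordinates

The class $\mathcal P(\kappa,h)$ is invariant under $F\mapsto F_U:=U^TF(U\,\cdot)$ for orthogonal $U$. A random $U$ confines every method to a subspace that does not depend on the method.

Let $F$ be a possibly random $C^1$ map on a Euclidean space $E$. Let $g_1,\dots,g_{2m+1}$ be independent standard Gaussian vectors in $E$, independent of $F$. Put $V_0=\operatorname{span}\{g_i\}$. Let $V_{j+1}$ be the span of $V_j$ and of all answers to calls to $F$ with $x,v\in V_j$. Either kind of call may be used.

**Lemma 5** *For every method with $m$ calls there is a Haar distributed $U$, independent of $F$ and of the seed, such that all query points and the output of the method, applied to $F_U$, lie in $U^TV_m$.*

**Proof.** Condition on $F$ and the seed. Generate $U$ during the run on a growing subspace $X$, initially $\{0\}$.

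If the method submits or outputs a vector outside $X$, map its normalized component in $X^\perp$ to the normalized projection of the next unused $g_i$ onto $(UX)^\perp$. If an answer for $F$ at $Ux,Uv$ lies outside $UX$, give its normalized component in $(UX)^\perp$ a uniformly random unit preimage in $X^\perp$. Enlarge $X$ each time, and complete $U$ uniformly at the end.

Given its restriction to $X$, a Haar matrix is uniform among the isometries $X^\perp\to(UX)^\perp$. Each step above samples from this conditional law, so $U$ is Haar distributed. At most $2m+1$ Gaussian vectors are used. By induction, $UX\subset V_j$ after $j$ calls, and this remains true when the next query vectors or the output are added. $\blacksquare$

The law of $F_U$ does not depend on the method. To prove that $m$ calls are insufficient, it is therefore enough to give a sequence of random maps, in the class with probability tending to one, for which the probability of success on $F_U$ tends to zero.

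Both constructions use $E=H\otimes\mathbb R^M$, where $H$ has a fixed dimension $d$ and $M\to\infty$. Elements of $E$ are $d\times M$ matrices, and operators on $H$ act on them by left multiplication. For a subspace $G\subset\mathbb R^M$, the space $H\otimes G$ of matrices with rows in $G$ is invariant under all these operators.

Fix a unit vector $f\in\mathbb R^M$, and let $\operatorname{ov}(G)$ be the length of its projection onto $G$. For $y\in H$ and a subspace $H'\subset H$, projection onto $H\otimes G^\perp$ shows that
$$\operatorname{dist}(y\otimes f,\ H'\otimes f+H\otimes G)\ \ge\ \sqrt{1-\operatorname{ov}(G)^2}\ \operatorname{dist}(y,H').\tag{2.1}$$
Let $G_0$ be the span of the rows of all $g_i$. It has bounded dimension and a rotation invariant law. Hence $\operatorname{ov}(G_0)\to0$ in probability.

### 2.2 Jacobian-vector products

The first ingredient is a Markov inequality at a corner, of the type studied in [9].

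**Lemma 6** *Let $0<\tau<1$, $0<\eta\le\frac12$ and*
$$1\le m\le\tfrac14\left(\tfrac16\eta^2\kappa\sqrt{1-\tau^2}\right)^{\alpha(\tau)}.\tag{2.2}$$
*Then every polynomial $p$ of degree at most $m$ satisfies*
$$|p(0)-p(1)|\le\eta^2\max_{Z(\tau,\kappa)}|p|.\tag{2.3}$$

**Proof.** Put $\vartheta=\arcsin\tau$, $R=\kappa\cos\vartheta$ and $R_0=6/\eta^2$, so that $24\le R_0<R$. Let $\Sigma$ be the sector $|z|\le R$, $|\arg z|\le\vartheta$. A point $z\in\Sigma$ with $|z|\ge1$ belongs to $Z=Z(\tau,\kappa)$: take $\mu=|z|/\cos(\arg z)$ in (1.5). Normalize $\max_\Sigma|p|=1$.

Bernstein's growth estimate for the interval $[0,R]$ gives $|p|\le(3+\sqrt{10})^m\le e^{2m}$ on $|z|=R$. The map $\zeta=(-z/R)^{\alpha(\tau)}$ takes $\{|z|<R\}\setminus\Sigma$ onto the right half of the unit disc. There the harmonic measure of the circular arc is $\frac4\pi\operatorname{Re}\arctan\zeta$. The maximum principle yields
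$$\log|p(z)|\le\frac{8m}\pi\,\frac{|\zeta|}{1-|\zeta|^2}.$$
For $|z|\le R_0$, condition (2.2) gives $|\zeta|\le1/(4m)$. The right side is then at most $32/(15\pi)<\log2$. Thus $|p|\le2$ on the whole disc $|z|\le R_0$. Since $|p(0)|\le1$, Schwarz's lemma gives
$$|p(z)-p(0)|\le3|z|/R_0\qquad(|z|\le R_0).$$
For $|z|\le1$ it follows that $|p(z)|\le|p(1)|+\frac12$. Consequently $1=\max_\Sigma|p|\le\max_Z|p|+\frac12$, and
$$|p(0)-p(1)|\le\tfrac12\eta^2\le\eta^2\max_Z|p|.\qquad\blacksquare$$

**Lemma 7** *Assume (2.3) for all degrees up to $m$. On a real Euclidean space $H$ of dimension $2m+5$ there are operators $A,T$ and vectors $u_0,u,\ell$ with the following properties, where $B=A(I+T)$:*
$$
\begin{aligned}
\text{a)}\quad&A\text{ is symmetric with spectrum in }[1,\kappa],\quad\|T\|\le\tau,\quad\|u_0\|=1,\quad Tu_0=0,\\
\text{b)}\quad&u-u_0\text{ and }\ell-u_0\text{ are orthogonal to }u_0\text{ and have norm at most }\eta,\\
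\text{c)}\quad&\langle\ell,u\rangle=1,\qquad\langle\ell,B^ju\rangle=0\quad(1\le j\le m).
\end{aligned}\tag{2.4}
$$

**Proof.** On the real polynomials of degree at most $m$, consider the compact set of functionals $p\mapsto\operatorname{Re}(\nu p(z))$ with $|\nu|=1$ and $z\in Z(\tau,\kappa)$. By (2.3) and the separation theorem, its convex hull contains $p\mapsto(p(0)-p(1))/\eta^2$. Carathéodory's theorem gives weights $\rho_i\ge0$ with sum one such that
$$p(0)=p(1)+\eta^2\sum_{i=1}^{m+2}\rho_i\operatorname{Re}\big(\nu_i\,p(\mu_i(1+w_i))\big).$$
Take $H=\mathbb R\oplus\mathbb C^{m+2}$ with its real inner product, and set
$$A=\operatorname{diag}(1,\mu_i),\quad T=\operatorname{diag}(0,w_i),\quad u_0=(1,0),\quad u=(1,\eta\sqrt{\rho_i}),\quad\ell=(1,\eta\sqrt{\rho_i}\,\bar\nu_i).$$
The identity above becomes $\langle\ell,p(B)u\rangle=p(0)$. $\blacksquare$

Now let $0<\eta<\frac14$, $\tau=h(1-4\eta)$ and $a=h/(1+\eta)$, and take the data of Lemma 7. Put $n=\dim E$. Let $J:E\otimes E\to E$ be a linear map with independent $N(0,1/n)$ entries. The hard problem is
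$$
\begin{aligned}
\text{a)}\quad&x^*=a\,u\otimes f,\qquad e=x-x^*,\\
\text{b)}\quad&F(x)=A\Big[e-\frac{\langle\ell\otimes f,e\rangle}a\,Te+\frac\eta{20}J(e\otimes e)\Big].
\end{aligned}\tag{2.5}
$$
Without the last term, $F$ equals the nonsymmetric affine map $Be$ on the hyperplane orthogonal to $\ell\otimes f$. A random query leaves this hyperplane slightly, and exact arithmetic could exploit the difference. The term with $J$ prevents that.

**Lemma 8** *With probability tending to one as $M\to\infty$, the problem (2.5) belongs to $\mathcal P(\kappa,h)$ and, for calls without transposes, $\operatorname{dist}(x^*,V_m)>h(1-2\eta)$.*

**Proof.** *Membership.* Clearly $F(x^*)=0$, $F'(x^*)=A$ and $\|x^*\|\le h$. For unit vectors $v,w\in E$, let $v_0,w_0$ be their coefficients along $u_0\otimes f$, and let $v',w'$ be the orthogonal remainders. By (2.4a,b),
$$\|\langle\ell\otimes f,v\rangle Tw+\langle\ell\otimes f,w\rangle Tv\|\le\tau\big(|v_0|\|w'\|+|w_0|\|v'\|+2\eta\big)\le\tau(1+2\eta).$$
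The middle term of (2.5b) thus contributes at most $(1-4\eta)(1+2\eta)(1+\eta)\le1-\eta$ to $\|A^{-1}F''\|$.

The supremum of $\langle y,J(v\otimes w)\rangle$ over unit vectors is at most twice its maximum over a $\frac16$-net of the sphere. There is such a net with at most $13^n$ points. The maximum exceeds $5$ with probability at most $13^{3n}\exp(-25n/2)$, which tends to zero. Otherwise the last term contributes at most $\eta$, and (1.1b) holds.

*Enclosing subspaces.* Put $H_0=\{0\}$ and $H_j=\operatorname{span}\{Bu,\dots,B^ju\}$. Starting from $G_0$, construct subspaces $G_j\subset\mathbb R^M$ as follows. Suppose that $G_j$ is defined and $f\notin G_j$. On
$$W_j=(H\otimes f)\oplus(H\otimes G_j)$$
define the functional $\psi_j(y\otimes f+z)=\langle\ell\otimes f,z\rangle$, where $z\in H\otimes G_j$. Define a linear map on $W_j\otimes W_j$ by
$$Q_j(v\otimes w)=\frac\eta{20}J(v\otimes w)-\frac{\psi_j(v)}a\,Tw .$$
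Let $G_{j+1}$ be the span of $G_j$ and of all rows of all elements in the range of $Q_j$. The dimensions of $G_0,\dots,G_m$ are bounded independently of $M$. Moreover $\psi_j$ extends $\psi_{j-1}$, so $Q_j$ extends $Q_{j-1}$.

Set $Y_j=H_j\otimes f+H\otimes G_j$. For $x\in Y_j$ with $j<m$, property (2.4c) gives $\langle\ell\otimes f,e\rangle=\psi_j(e)-a$. Therefore
$$F(x)=Be+AQ_j(e\otimes e)\in Y_{j+1}.$$
Differentiation within $Y_j$ shows that $F'(x)v\in Y_{j+1}$ for $x,v\in Y_j$. Hence $V_j\subset Y_j$ for $j\le m$.

*Overlaps.* It remains to show by induction that $\operatorname{ov}(G_j)\to0$. All limits are in probability. This also shows that the condition $f\notin G_j$ holds with probability tending to one.

Assume the claim for $j$. Then
$$\|\psi_j\|\le\|\ell\|\,\frac{\operatorname{ov}(G_j)}{\sqrt{1-\operatorname{ov}(G_j)^2}}\to0 .$$
Choose an orthonormal basis $X_i$ of the orthogonal complement of $W_{j-1}\otimes W_{j-1}$ in $W_j\otimes W_j$, where $W_{-1}=\{0\}$. The space $G_{j+1}$ is spanned by $G_j$ and the rows of the matrices
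$$Q_j(X_i)=\frac\eta{20}J(X_i)+o(1).$$

The space $W_j$ is determined by the Gaussian vectors $g_1,\dots,g_{2m+1}$ and by the values of $J$ on $W_{j-1}\otimes W_{j-1}$. By rotation invariance of the Gaussian law, applied at each stage, the $J(X_i)$ are independent $N(0,I/n)$ vectors conditionally on these data. Their number is bounded, and $n=dM$. After multiplication by $20\sqrt d/\eta$, the new rows are therefore asymptotically orthonormal. Their projections onto the space $\mathbb Rf+G_j$, which has bounded dimension, tend to zero.

It follows that, with probability tending to one, every unit vector in $G_{j+1}$ is the sum of a vector of norm at most $2$ in $G_j$ and a combination of the new rows with bounded coefficients. Its inner product with $f$ tends to zero uniformly. This proves the claim for $j+1$.

Finally, (2.4b,c) give
$$\operatorname{dist}(au,H_m)\ge a/\|\ell\|\ge h(1+\eta)^{-2}>h(1-2\eta).$$
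Together with (2.1) and $V_m\subset Y_m$, this completes the proof. $\blacksquare$

**Proof of the lower bound in Theorem 1.** Take $\eta=1/\log\kappa$ and the largest $m$ allowed by (2.2). Lemmas 5 to 8 give $\mathcal N\ge m+1$. Since $\alpha(\tau)\le1$,
$$m+1\ge\frac{\eta^2\sqrt{1-h^2}}{24}\,\kappa^{\alpha(\tau)} .$$
Also $\alpha(\tau)=\alpha(h)-O(\eta)$, so $\kappa^{\alpha(\tau)}\ge c\,\kappa^{\alpha(h)}$. $\blacksquare$

**Remark.** The argument for randomized methods uses very high dimensions. For deterministic methods, $n=6m+6$ suffices, which is less than $\kappa$ for large $\kappa$. Take $M=1$, omit $J$, and append the identity map on $\mathbb R^{4m+1}$. In the proof of Lemma 5, send each new query or output direction into the appended block, orthogonally to $UX$. This is possible because $\dim X\le4m$ at that moment. The rotated output then lies in $H_m\oplus\mathbb R^{4m+1}$.

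### 2.3 Transposed products

With transposed products, both $B$ and $B^T$ must propagate information slowly. This is achieved by a block tridiagonal matrix. It models diffusion enhanced by fluctuating velocities, as in TAYLOR [10]. Each dyadic scale multiplies the effective diffusion coefficient by $1+\gamma^2$, while the relative departure from symmetry stays $O(\gamma)$.

**Lemma 9** *Let $0<\gamma\le\frac1{100}$, $q=1+\gamma^2$ and $L=2^K$ with an integer $K\ge1$. There is a real Euclidean space $H$, the orthogonal sum of $L$ cyclically arranged blocks, with operators $A,B$ and a vector $u\ne0$ such that*
$$
\begin{aligned}
\text{a)}\quad&A\text{ is symmetric with spectrum in }[1,4(4/q)^K],\qquad\|A^{-1}B-I\|\le12\gamma,\\
\text{b)}\quad&B\text{ couples only equal or adjacent blocks, and }Bu\text{ lies in block }0,\\
\text{c)}\quad&\text{every block }u_i\text{ of }u\text{ satisfies }\|u_i\|^2\le25\|u\|^2/L .
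\end{aligned}\tag{2.6}
$$

**Proof.** Let $H=\mathbb R^L\otimes(\mathbb R^2)^{\otimes K}$, with blocks indexed by the first factor. Let $D$ be half the difference of the identity and the cyclic shift on $\mathbb R^L$. For $0\le k<K$, let $P_k$ act as $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ on the $k$-th factor $\mathbb R^2$. With $r_k=(q/4)^k$, define
$$B=(r_KI+D^TD)\otimes I+\sum_{k=0}^{K-1}r_k\Big[I\otimes P_kP_k^T+\gamma2^k\big(D\otimes P_k-D^T\otimes P_k^T\big)\Big].\tag{2.7}$$
This matrix couples only equal or adjacent blocks.

*Construction of $A$.* Apply the discrete Fourier transform in $\mathbb R^L$. At the frequency $l$, where $-L/2<l\le L/2$, the operator $D$ becomes a number $w$ of modulus $\xi=|\sin(\pi l/L)|$. The $k$-th bracket in (2.7) becomes
$$\begin{pmatrix}0&-\gamma2^k\bar w\\ \gamma2^kw&1\end{pmatrix}.$$
Let $j$ be the number of indices $k<K$ with $2^k\xi\le1$. For $k<j$, the matrix above has eigenvalues $\nu_k$ and $1-\nu_k$, where $\nu_k(1-\nu_k)=(\gamma2^k\xi)^2$ and $0\le\nu_k<\frac12$. Both eigenvalues are at least $(\gamma2^k\xi)^2$. Corresponding eigenvectors are the columns of
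$$S_k=I-\frac{\gamma2^k}{1-\nu_k}\begin{pmatrix}0&\bar w\\w&0\end{pmatrix}.$$
One has $\sum_{k<j}\|S_k-I\|\le4\gamma$. Let $S$ be the tensor product of these $S_k$ and of identities in the other factors. It is Hermitian, with spectrum in $[1-4\gamma,(1-4\gamma)^{-1}]$.

The transformed operator has the form $\hat B(l)=S(\Lambda+C)S^{-1}$, where $\Lambda$ is diagonal and $C$ collects the skew parts with $k\ge j$. The entries of $\Lambda$ are at most $1+\sum_{k\le K}r_k\le3$, and at least
$$r_K+\xi^2\Big(1+\sum_{k<j}\gamma^2q^k\Big)=r_K+q^j\xi^2.\tag{2.8}$$
If $j=K$, then $C=0$. Otherwise $2^{-j}<\xi$, and
$$\|C\|\le\gamma\xi\sum_{k\ge j}(q/2)^k\le3\gamma q^j\xi^2 .$$
In both cases $\|\Lambda^{-1}C\|\le3\gamma$.

Put $\hat A(l)=S\Lambda S$. Then $\hat A^{-1}\hat B=S^{-1}(I+\Lambda^{-1}C)S^{-1}$, so that
$$\|\hat A^{-1}\hat B-I\|\le\frac{1+3\gamma}{(1-4\gamma)^2}-1\le12\gamma .$$
Replacing $w$ by $\bar w$ conjugates $\hat A$, so these matrices define a real symmetric operator $A$. Its spectrum lies in $[(1-4\gamma)^2r_K,\ 3(1-4\gamma)^{-2}]$. Hence its condition number is at most $4/r_K$.

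*Construction of $u$.* Let $b$ equal $b_0=(1,0)^{\otimes K}$ in block $0$ and vanish in the other blocks. Put $u=B^{-1}b$. Since $\hat B(0)b_0=r_Kb_0$, Parseval's identity gives $\|u\|^2\ge1/(Lr_K^2)$.

For $l\ne0$ one has $L\xi\ge2|l|$ and $2^{K-j}\le L\xi$. Since $q\le\sqrt2$,
$$q^j\xi^2=r_K(L\xi)^2q^{j-K}\ge r_K(2|l|)^{3/2}.$$
By (2.8), it follows that $\|\hat B(l)^{-1}\|\le2r_K^{-1}(2|l|)^{-3/2}$. Fourier inversion now yields
$$\|u_i\|\le\frac1{Lr_K}\Big(1+4\sum_{l\ge1}(2l)^{-3/2}\Big)\le\frac5{Lr_K},$$
which proves c). Dividing $A$ and $B$ by the smallest eigenvalue of $A$ gives a) and preserves b) and c). $\blacksquare$

**Proof of Theorem 2.** Take $\gamma=h/200$, and let $K$ be the largest integer with $4(4/q)^K\le\kappa$. Since $\log_2q\ge\gamma^2$,
$$L\ge\tfrac12(\kappa/4)^{1/(2-\log_2q)}\ge\tfrac18\kappa^{1/2+\gamma^2/4}.\tag{2.9}$$
Scale the vector of Lemma 9 so that $\|u\|=h$. On $E=H\otimes\mathbb R^M$ put $x^*=u\otimes f$, $e=x-x^*$ and
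$$F(x)=Be-(B-A)\Gamma(e),\qquad\Gamma(e)=\big(1-4\|e\|^2/h^2\big)_+^2\,e .$$
Then $F(x^*)=0$ and $F'(x^*)=A$. The map $\Gamma$ is $C^1$ and vanishes for $\|e\|\ge h/2$. For $\sigma=2\|e\|/h<1$, differentiation gives
$$\|\Gamma''(e)\|\le\frac2h\big(12\sigma(1-\sigma^2)+8\sigma^3\big)\le\frac{16}h .$$
So $A^{-1}F'$ has Lipschitz constant at most $192\gamma/h<1$, and $F\in\mathcal P(\kappa,h)$.

Let $m=\lfloor L/200\rfloor$. Let $H_j$ be the sum of the blocks at cyclic distance less than $j$ from block $0$. Apply Lemma 5 to the affine map $x\mapsto Be$, with transposed products admitted. By (2.6b), $V_j\subset H_j\otimes f+H\otimes G_0$ for all $j$.

The space $H_m$ contains at most $L/100$ blocks. By (2.6c), $\operatorname{dist}(u,H_m)\ge\frac{\sqrt3}2h$. By (2.1), with probability tending to one, all query points and the output have distance greater than $h/2$ from the rotated solution. At such points $F$ and the affine map give identical answers, so on this event the runs on the two rotated maps coincide. Hence $\mathcal N^T(\kappa,h,h/2)\ge m+1$, and (2.9) gives (1.3). $\blacksquare$

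Without transposed products, the damped inexact Newton method (1.4) can thus be improved on $\mathcal P(\kappa,h)$, at fixed $h$ and fixed tolerance, by at most a power of $\log\kappa$. With transposed products, the optimal exponent lies between $\frac12+(h/400)^2$ and $\alpha(h)$. Its exact value is not determined here.
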